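# Online Learning to Transport from Loss Values Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Online Learning to Transport (OLT) problem of Guo, Hur, Liang and Ryan, a player chooses probability measures on $\mathbb R^d$ against displacement convex losses. Their main theorem gives $O(\sqrt T)$ regret when the player observes an entire vector field, the minimal selection, in every round. We show that for Lipschitz losses on a bounded domain, this vector field can be replaced by two numbers. Two loss values per round give the optimal $O(\sqrt T)$ regret against all probability measures, in every dimension. We also determine what can be achieved with a single value. For $d\ge2$, the minimax regret is still $\sqrt T$ up to a logarithm. For $d=1$, it is of exact order $T^{5/6}$, and a new algorithm that pools and perturbs the increments of a quantile function attains this rate. Finally, for $d\geq 2$ the one-value bound holds for all bounded continuous displacement convex losses, but fails for lower semi-continuous ones.

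## 1 Introduction

In finite-dimensional online convex optimization, gradients can be traded for function values at a price that depends on the dimension. For bounded convex Lipschitz losses on a convex body in $\mathbb R^n$, one can guarantee regret of order

$$
\overbrace{\sqrt T}^{\text{gradient}},\qquad \overbrace{\sqrt{nT}}^{\text{two values}},\qquad \overbrace{\mathrm{poly}(n)\sqrt T\log T}^{\text{one value}} \tag{1}
$$

(Zinkevich, 2003; Shamir, 2017; Lattimore, 2020). Only the first bound survives as $n\to\infty$. Guo, Hur, Liang and Ryan (2022), henceforth GHLR, carried it over to the Wasserstein space. If $\mathcal E_t$ is displacement convex and $\mu_t$ is pushed along $-\eta\boldsymbol\xi_t$, where $\boldsymbol\xi_t$ is the subgradient of least norm (the minimal selection), their main theorem gives

$$
\sum_{t=1}^T\big(\mathcal E_t(\mu_t)-\mathcal E_t(\nu)\big)\le \frac{W_2^2(\mu_1,\nu)}{2\eta}+\frac\eta2\sum_{t=1}^T\|\boldsymbol\xi_t\|^2_{L^2(\mu_t)} . \tag{2}
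$$

On a domain of diameter $D$, with subgradient norms at most $L$, tuning $\eta$ yields $LD\sqrt T$.

GHLR point out that the field $\boldsymbol\xi_t$ is rarely observable. Their zeroth-order substitute treats potential and interaction functionals, needs function values on a whole grid in every round, and competes only with measures on that grid. This raises the question of whether $\sqrt T$ regret is possible for general functionals and arbitrary comparators when only losses are observed.

We study the following **$k$-point OLT** problem on a convex body $\Omega\subset\mathbb R^d$. An adversary secretly fixes functionals $\mathcal E_1,\dots,\mathcal E_T$ on $\mathcal P(\Omega)$. In round $t$,

- the player chooses $\mu_{t,1},\dots,\mu_{t,k}\in\mathcal P(\Omega)$, possibly at random;
- the player observes only the $k$ numbers $\mathcal E_t(\mu_{t,j})$;
- the player pays their average.

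For fixed $d$, we prove the following minimax rates.

| Feedback per round | $d=1$ | $d\ge2$ |
|---|---|---|
| vector field (upper bound by GHLR) | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| two values | $\Theta(\sqrt T)$ | $\Theta(\sqrt T)$ |
| one value | $\Theta(T^{5/6})$ | $\tilde\Theta(\sqrt T)$ |

The line is the hard case for a geometric reason. When $d\ge2$, particles can exchange places without colliding. This forces a continuous displacement convex functional to be minimized at a Dirac measure, so the game is $d$-dimensional. On the line, particles keep their order and the game remains infinite-dimensional. Approximating quantile functions by $n$ steps costs $T/\sqrt n$. Balancing this against the Euclidean bounds gives only $T^{3/4}$ for two values, and $\tilde O(T^{7/8})$ for one value even with dimension factor $n^{3/2}$. Most of our work goes into finding the correct exponents.

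**Related work.** The closest work is GHLR. Later studies of online learning in Wasserstein space use first-order information (Yang, Liu and Zhang, 2023; Bayraktar, Han and Zhang, 2026), as do the tuning-free methods of Sharrock and Nemeth (2025). We know of no earlier minimax rates for displacement convex losses under value feedback.

Cavagnari, Savaré and Sodini (2023) proved that, for $d\ge2$, continuous displacement convex functionals are convex along all couplings. Beiglböck, Pammer and Schrott (2025) relate that property to the convex order. Lemma 2 below is a version of these facts for a convex body, and we do not claim its idea. Our upper bounds for $d\ge2$ combine it with Euclidean methods.

One-point gradient estimation goes back to Kleinberg (2004) and Flaxman, Kalai and McMahan (2005), and the multi-point model to Agarwal, Dekel and Xiao (2010). Our one-point algorithm borrows the square-root regularizer of Audibert and Bubeck (2009), boundary-adapted perturbations from Abernethy, Hazan and Rakhlin (2008), and optimistic adaptive discretization from Kleinberg, Slivkins and Upfal (2008). Our lower bound on the line uses the change-of-measure scheme of Auer et al. (2002).

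**Notation.** The set $\Omega$ is compact and convex, with nonempty interior and diameter $D$. We write $\mathcal P(\Omega)$ for its Borel probability measures, $\bar\mu$ for the mean of $\mu$, and $\delta_x$ for a Dirac measure. Also, $[n]=\{1,\dots,n\}$, $\Delta_n$ is the probability simplex in $\mathbb R^n$, and $e_i$ are the standard basis vectors. The norm of $L^r(0,1)$ is $\|\cdot\|_r$, while $\|\cdot\|$ is the Euclidean or $L^2$ norm. Constants $c,C>0$ are universal unless stated otherwise, and may change between occurrences.

## 2 Optimal Transport, Dimension Reduction, and Regret Bounds

This section specifies the class of losses, describes its structure for $d=1$ and $d\geq2$, and states the main theorem.

### 2.1 Wasserstein Space

For $r\ge1$, let $W_r^r(\mu,\nu)$ be the minimum of $\int\|x-y\|^r\,d\gamma$ over couplings $\gamma$ of $\mu$ and $\nu$. Each $W_r$ metrizes weak convergence on $\mathcal P(\Omega)$. Two absolutely continuous measures have a unique $W_2$-optimal coupling. Its images under $(x,y)\mapsto(1-s)x+sy$, $s\in[0,1]$, form their *displacement interpolation* (McCann, 1997). On the line these objects are explicit; see Chapter 2 of Villani (2003).

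**Lemma 1 (Quantile representation).** *Let $\mathcal Q\subset L^2(0,1)$ be the set of nondecreasing functions with values in $[0,1]$. The map sending $\mu$ to its quantile function $q_\mu$ is a bijection from $\mathcal P([0,1])$ to $\mathcal Q$. It satisfies $W_r(\mu,\nu)=\|q_\mu-q_\nu\|_r$ and turns displacement interpolation into linear interpolation.*

### 2.2 Displacement Convexity and Admissible Losses

**Definition 1.** A functional $\mathcal E:\mathcal P(\Omega)\to\mathbb R$ is *displacement convex* if it is convex along the displacement interpolation of any two absolutely continuous measures. It is *admissible* if, in addition, it is $L$-Lipschitz for $W_2$ and $|\mathcal E|\le LD$.

**Remark 1.** The Lipschitz condition is the uniform version of the hypothesis behind GHLR's $LD\sqrt T$ bound. Suppose the minimal selection has norm at most $L$ at every absolutely continuous measure. The subgradient inequality and Cauchy–Schwarz then give $\mathcal E(\mu)-\mathcal E(\nu)\le LW_2(\mu,\nu)$ on this dense set, from which $\mathcal E$ extends by continuity. Its oscillation is at most $LD$, so the condition $|\mathcal E|\le LD$ only restricts an additive constant. Our upper bounds need that restriction only for $k=1$.

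**Example 1.** The potential functional $\int V\,d\mu$ and the interaction functional $\iint W(x-y)\,d\mu(x)\,d\mu(y)$ are admissible for suitable $L$ when $V$ and $W$ are convex and Lipschitz. So are their sums and maxima.

**Example 2.** Let $\Omega=[0,1]$ and $L=1$. By Lemma 1 and density, the admissible functionals are exactly $\mathcal E(\mu)=f(q_\mu)$ with $f:\mathcal Q\to[-1,1]$ convex and $1$-Lipschitz. Every problem with $d=1$ reduces to this one by rescaling.

### 2.3 Regret Bounds for OLT

Define the minimax regret

$$
R_k(T)=\inf_{\text{player}}\ \sup_{\mathcal E_1,\dots,\mathcal E_T\text{ admissible}}\ \sup_{\nu\in\mathcal P(\Omega)}\ \mathbb E\sum_{t=1}^T\Big(\frac1k\sum_{j=1}^k\mathcal E_t(\mu_{t,j})-\mathcal E_t(\nu)\Big).
$$

Let $R_k^{\rm Euc}(T)$ be the corresponding quantity for decisions in $\Omega$ and convex $L$-Lipschitz losses $f_t:\Omega\to[-LD,LD]$. The next lemma links the two games.

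**Lemma 2 (Reduction to the mean).** *Let $d\ge2$, and let $\mathcal E$ be continuous and displacement convex. Then $x\mapsto\mathcal E(\delta_x)$ is convex, and $\mathcal E(\delta_{\bar\nu})\le\mathcal E(\nu)$ for every $\nu\in\mathcal P(\Omega)$.*

*Proof.* We adapt the collision-avoidance argument of Cavagnari, Savaré and Sodini (2023). For $x\in\Omega^m$, put $\mu_x=\frac1m\sum_j\delta_{x_j}$ and $\Phi(x)=\mathcal E(\mu_x)$. Let $O$ be the set of configurations of $m$ distinct interior points.

Each point of $O$ has a convex neighborhood in $O$ on which $\|x_j-y_j\|<\|x_j-y_l\|$ for all $x,y$ and all $j\ne l$. There, matching $x_j$ to $y_j$ is the unique optimal coupling of $\mu_x$ and $\mu_y$. Approximate both measures by absolutely continuous ones. Every weak limit point of the resulting optimal couplings is optimal, so the interpolations converge to $\mu_{(1-s)x+sy}$. By continuity of $\mathcal E$, the function $\Phi$ is locally convex on $O$, and hence convex on every segment contained in $O$.

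Fix $x\in O$. The segment from $x$ to $y\in(\operatorname{int}\Omega)^m$ can leave $O$ only if $y_j-y_l\in\mathbb R(x_j-x_l)$ for some $j\ne l$. Since $d\ge2$, such $y$ form a null set. By continuity, $\Phi$ is convex on all of $\Omega^m$. The case $m=1$ is the first claim.

Since $\Phi$ is symmetric, averaging over cyclic permutations of $x$ gives $\mathcal E(\delta_{\bar\mu_x})\le\mathcal E(\mu_x)$. The measures $\mu_x$, over all $m$, are dense, which proves the second claim. ∎

**Theorem 1 (Regret bounds from loss values).** *Let $T\ge2$.*

1. *In every dimension, $R_k(T)\ge LD\sqrt{T/8}$ for all $k$, and*
$$R_2(T)\le C\,LD\sqrt{dT}.$$
2. *If $d\ge2$, then $R_k(T)=R_k^{\rm Euc}(T)$ for all $k$. Moreover,*
$$R_{d+1}(T)\le LD\sqrt T,\qquad R_1(T)\le C\,LD\,d^{5/2}\sqrt T\log(dT).$$
3. *If $d=1$, then*
$$\tfrac1{48}\,LD\,T^{5/6}\le R_1(T)\le58\,LD\,T^{5/6}.$$

Parts 1 and 2 are proved in Appendix A.1. Part 3 follows from Theorems 2 and 3 by rescaling.

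**Remark 2.** Part 1 keeps the rate of GHLR, with no logarithmic loss and no restriction on the comparator. For $d\ge2$, using $d+1$ values also recovers their constant. The identity in Part 2 transfers any Euclidean improvement to OLT, such as the $d^{3/2}$ dependence of Bakhtiari et al. (2026).

**Remark 3.** Inequality (2) is deterministic and involves subgradients only at the iterates. Theorem 1 concerns expected regret against a fixed sequence, under a uniform Lipschitz bound. It therefore strengthens the worst-case guarantee drawn from (2), not the pathwise inequality itself.

## 3 Pool-and-Perturb Algorithm with Zeroth-Order Information

We now turn to one-point feedback on the line, in the normalization of Example 2. A gradient estimate built from one value has small variance only if the perturbation is large. However, a perturbed quantile function must remain monotone, which leaves almost no room where its increments are small. We resolve this by merging small increments before perturbing them, and by correcting the resulting bias optimistically.

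### 3.1 The Algorithm and Its Regret Bound

For $i\in[n]$, let $h_i=\mathbf 1_{((i-1)/n,\,1)}$, and put $Q(y)=\sum_iy_ih_i$ for $y\in\mathbb R^n$. Then $Q(\Delta_n)\subset\mathcal Q$. On $(-1,1)$, define the probability density $\varphi(u)=\cos^2(\pi u/2)$ and its score

$$\psi(u)=-\varphi'(u)/\varphi(u)=\pi\tan(\pi u/2).$$

Let $\psi_M$ denote $\psi$ clipped to $[-M,M]$.

**Definition 2 (Pooling).** Given $p\in\Delta_n$, scan $i=1,\dots,n$ and close the current block as soon as its mass is at least $1/n$. The closing index is the block's *anchor*. Attach any indices left over at the end to the last anchor. Write $a(i)$ for the anchor of $i$, and let $w=\sum_ip_ie_{a(i)}$.

**Definition 3 (Pool-and-Perturb algorithm).** Set $n=\lfloor T^{1/3}\rfloor$, $M=n^{3/2}$ and $\eta=1/(6n^2)$, and let $p_1$ be uniform. In round $t$:

1. Pool $p_t$ to obtain $a(\cdot)$ and $w$.
2. For each anchor $a$, draw $U_a\sim\varphi$ independently and set $\sigma_a=\sqrt{w_a/n}$. Let $Y=w+\sum_a\sigma_aU_ae_a$ and $S=\sum_aY_a$.
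3. Play the measure with quantile function $q_t=Q(Y)/S$, and observe its loss $\ell_t$.
4. For $i\in[n]$, set
$$z_{t,i}=\frac{S\,\ell_t\,\psi_M(U_{a(i)})}{\sigma_{a(i)}}-b_i,\qquad b_i=\sqrt{\frac{|i-a(i)|}{n}}.$$
5. Set $p_{t+1}=\operatorname*{argmin}_{v\in\Delta_n}\{\eta\langle z_t,v\rangle+B(v,p_t)\}$, where $B(v,p)=\sum_i(\sqrt{v_i}-\sqrt{p_i})^2/\sqrt{p_i}$.

Every anchor has $w_a\ge1/n$, so $1/n\le\sigma_a\le w_a$. Consequently $0<Y_a<2w_a$, $0<S<2$, and $q_t\in\mathcal Q$.

**Theorem 2.** *Let $\Omega=[0,1]$ and $L=1$. For all admissible losses and every $\nu\in\mathcal P(\Omega)$, the Pool-and-Perturb algorithm satisfies*
$$\mathbb E\sum_{t=1}^T\big(\mathcal E_t(\mu_t)-\mathcal E_t(\nu)\big)\le58\,T^{5/6}.$$

See Appendix A.2 for the proof.

**Remark 4.** Each decision is the empirical measure of $\lfloor T^{1/3}\rfloor$ particles, which may coincide. Step 5 reduces to solving one scalar equation for a Lagrange multiplier.

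### 3.2 A Matching Lower Bound

The adversary hides two locations and rewards the player only for placing jumps of the quantile function at both. The reward is a minimum of two linear functionals, so the loss is convex. Yet $n$ locations create about $n^2/2$ alternatives to search. We state the result for every $W_r$; see Appendix A.3 for the proof.

**Theorem 3.** *Let $\Omega=[0,1]$ and $1\le r<\infty$. For every one-point strategy, there are displacement convex losses, bounded by $1$ in absolute value and $1$-Lipschitz for $W_r$, and a comparator against which the expected regret is at least*
$$\frac{1}{16\cdot9^{1/r}}\;T^{\frac{2r+1}{2r+2}}.$$

For $r=2$, this equals $T^{5/6}/48$.

### 3.3 Further Extensions

**Other transport costs.** A pointwise bound on the vector fields, in place of an $L^2$ bound, corresponds on the line to $r=1$. The exponent in Theorem 3 is sharp for every $r$, and equals $3/4$ in that case. See Appendix B.1.

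**Theorem 4.** *For the class of losses in Theorem 3, there is a one-point strategy with expected regret at most $C\,T^{\frac{2r+1}{2r+2}}\log^3(2T)$.*

**Beyond Lipschitz losses.** For $d\ge2$, the one-point bound needs no control of subgradients. It does need more than the lower semi-continuity under which (2) is derived. See Appendix B.2.

**Theorem 5.** *Let $d\ge2$ and $T\geq2$, and consider one-point OLT with displacement convex losses satisfying $|\mathcal E_t|\le1$. Over continuous losses, the minimax regret is at most $Cd^{5/2}\sqrt T\log(dT)$. Over lower semi-continuous losses on the unit ball, it is at least $c_d\,T^{(d+1)/(d+3)}$, where $c_d>0$ depends only on $d$.*

**Absolutely continuous decisions.** Theorem 1 is unchanged if the player must use measures with densities. For $d\ge2$, replace the decision $\delta_x$ by the law of $(1-\kappa)x+\kappa X$, with $X$ uniform on $\Omega$. On $[0,1]$, replace $q$ by $(1-\kappa)q+\kappa\,\mathrm{id}$. As a function of $x$ or $q$, the loss remains convex, $L$-Lipschitz and bounded by $LD$. It changes by at most $\kappa LD$, and $\kappa>0$ is arbitrary.

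## 4 Discussion

The $\sqrt T$ regret of OLT does not require access to the minimal selection. Two loss values per round always suffice, and one value suffices up to a logarithm exactly when $d\ge2$.

Two questions remain open. First, Lemma 2 shows that, for $d\ge2$, a displacement convex model which strictly rewards spreading out must contain a discontinuous term, such as entropy or a congestion constraint. Theorem 5 shows that discontinuity can make the problem polynomially harder, but we have no matching upper bound. Second, we do not know whether the logarithm in Theorem 4 is needed when $r<2$.

## Appendix A. Proofs of the Regret Bounds in Sections 2 and 3

We use two elementary facts about $q\in\mathcal Q$. First, with the conventions $q(0)=0$ and $q(1)=1$, the increments $u_i=q(i/n)-q((i-1)/n)$ define a vector $u\in\Delta_n$ satisfying

$$\|q-Q(u)\|_r\le\Big(\frac1n\sum_iu_i^r\Big)^{1/r}\le n^{-1/r}. \tag{3}$$

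Second, for an interval $I$ with left and right halves $I^-$ and $I^+$, let $\omega_I(q)$ be the average of $q$ on $I^+$ minus its average on $I^-$. For any family of disjoint intervals, monotonicity gives

$$\omega_I(q)\ge0,\qquad\sum_I\omega_I(q)\le1. \tag{4}$$

We write $H_n=Q(\mathbb R^n)$ for the space of step functions on $n$ equal cells.

### A.1 Proof of Theorem 1, Parts 1 and 2

**Lower bound.** Let $x_0$ and $v$ be the midpoint and unit direction of a diameter of $\Omega$. Take $\mathcal E_t(\mu)=\epsilon_tL\langle v,\bar\mu-x_0\rangle$ with independent uniform signs $\epsilon_t$. Every player has expected loss zero. By Khintchine's inequality, the Dirac measure at the better endpoint has expected total loss $-\frac{LD}2\mathbb E|\sum_t\epsilon_t|\le-LD\sqrt{T/8}$.

**Equality of the games for $d\ge2$.** Run a Euclidean strategy on $f_t(x)=\mathcal E_t(\delta_x)$, playing Dirac measures. By Lemma 2, $f_t$ is a valid Euclidean loss and $f_t(\bar\nu)\le\mathcal E_t(\nu)$. Thus $R_k\le R_k^{\rm Euc}$.

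Conversely, given Euclidean losses $f_t$, the functionals $\mathcal E_t(\mu)=f_t(\bar\mu)$ are admissible. Running an OLT strategy on them and playing the means gives $R_k^{\rm Euc}\le R_k$.

**One value, $d\ge2$.** Theorem 1 of Lattimore (2020) bounds the one-point minimax regret for convex losses $K\to[0,1]$ by $Cd^{5/2}\sqrt T\log(T\operatorname{diam}K)$, provided the convex body $K\subset\mathbb R^d$ contains a unit ball. By John's theorem, an affine image of $\Omega$ contains a unit ball and has diameter at most $2d$. Rescaling the loss values proves the claim.

**$d+1$ values, $d\geq2$.** It suffices to treat the Euclidean game. We take finite differences at a random point, as in Lee, Sidford and Vempala (2018). Let $\Omega_\kappa=(1-\kappa)\Omega+\kappa x_0$, where $x_0$ is now an interior point. Choose $0<\tau<\delta$ so that $\Omega_\kappa+[-2\delta,2\delta]^d\subset\Omega$.

Given $x_t\in\Omega_\kappa$, draw $X_t$ uniformly from $x_t+[-\delta,\delta]^d$. Play $X_t$ and the points $X_t+\tau e_i$, and set $G_{t,i}=(f_t(X_t+\tau e_i)-f_t(X_t))/\tau$. By convexity, almost surely

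$$0\le G_{t,i}-\partial_if_t(X_t)\le\partial_if_t(X_t+\tau e_i)-\partial_if_t(X_t).$$

The right side has expectation at most $L\tau/\delta$, since $|\partial_if_t|\le L$ and the two sampling laws are at total variation distance $\tau/(2\delta)$. Hence the projection $g_t$ of $G_t$ onto the ball of radius $L$ satisfies $\mathbb E\|g_t-\nabla f_t(X_t)\|\le dL\tau/\delta$.

Projected gradient descent on $\Omega_\kappa$ with stepsize $D/(L\sqrt T)$ guarantees $\sum_t\langle g_t,x_t-u\rangle\le LD\sqrt T$ for $u\in\Omega_\kappa$. Since $f_t(X_t)-f_t(u)\le\langle\nabla f_t(X_t),X_t-u\rangle$, the expected regret against $\Omega$ is at most

$$LD\sqrt T+LT\big(dD\tau/\delta+\sqrt d\,\delta+\tau+\kappa D\big).$$

Let $\tau$, $\delta$ and $\kappa$ tend to zero, in that order.

**Two values.** We use Theorem 1 of Shamir (2017) in the following form.

> Let $K$ be a convex body in an $n$-dimensional Euclidean space. Let $\Psi:K\to[0,A^2]$ be $1$-strongly convex for a norm $N$, whose dual satisfies $\mathbb E N_*(U)^4\le\beta^4$ for $U$ uniform on the Euclidean unit sphere. For convex losses that are $L$-Lipschitz in the Euclidean norm, there is a two-point strategy with expected regret at most $C\beta AL\sqrt{nT}$.

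Shamir charges the loss at the midpoint of two queries, whose distance may be arbitrarily small. Running his method on a slightly shrunken copy of $K$ keeps both queries in $K$ and gives the same bound in our model.

For $d\ge2$, take $K=\Omega$ and $\Psi(x)=\frac12\|x-x_0\|^2$. Then $\beta=1$ and $A\le D$, as required.

For $d=1$, normalize as in Example 2. Take $n=2^J\ge T$ and $K=\mathcal Q\cap H_n$. By (3), restricting comparators to $K$ costs at most $\sqrt T$. We construct a norm with $A\le C$ and $\beta\le C/\sqrt n$, so that the dimension cancels.

An orthonormal basis of $H_n$ consists of the constant $1$ and the Haar functions $\phi_I=|I|^{-1/2}(\mathbf 1_{I^+}-\mathbf 1_{I^-})$, for dyadic $I$ of length $2^{-j}$ with $0\le j<J$. Define

$$N(x)^{4/3}=|\langle x,1\rangle|^{4/3}+\sum_{j<J}\ \sum_{|I|=2^{-j}}\big|2^{j/3}\langle x,\phi_I\rangle\big|^{4/3}.$$

This is an $\ell_{4/3}$ norm in rescaled coordinates, so $\Psi=\frac32N^2$ is $1$-strongly convex for $N$ (Ball, Carlen and Lieb, 1994). Since $\langle q,\phi_I\rangle=\frac12|I|^{1/2}\omega_I(q)$, (4) gives, for $q\in K$,

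$$N(q)^{4/3}\le1+\sum_{j\ge0}\big(2^{j/3}2^{-j/2}\big)^{4/3}\le C.$$

Each coordinate of $U$ has fourth moment $3/(n(n+2))$. Therefore

$$\mathbb EN_*(U)^4\le\frac3{n^2}\Big(1+\sum_{j\ge0}2^j\,2^{-4j/3}\Big)\le\frac C{n^2}.$$

Hence $R_2(T)\le C\sqrt T$. ∎

### A.2 Proof of Theorem 2

Let $f_t(q_\mu)=\mathcal E_t(\mu)$. In Steps 1–4, we fix a round, condition on the past, and write $f,p,z$ for $f_t,p_t,z_t$.

**Step 1: the cost of pooling.** The non-anchors form disjoint runs of consecutive indices. Each run has mass less than $1/n$, and each index in a run of length $l$ lies within distance $l$ of its anchor. Thus $\sum_ip_i|i-a(i)|\le1$. By Jensen's inequality,

$$\sum_ip_ib_i\le n^{-1/2}. \tag{5}$$

**Step 2: linearization.** Extend $f$ from $\mathcal Q\cap H_n$ to $H_n$ by $x\mapsto\inf_{q\in\mathcal Q\cap H_n}\{f(q)+\|x-q\|\}$. The extension is convex and $1$-Lipschitz. Let $\xi(x)$ be its subgradient of least norm, which is a Borel function of $x$. For $y\in\mathbb R_+^n\setminus\{0\}$, put $|y|=\sum_iy_i$ and $q^y=Q(y)/|y|$, and define

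$$F(y)=|y|\,f(q^y),\qquad g_i(y)=f(q^y)+\langle\xi(q^y),h_i-q^y\rangle.$$

The subgradient inequality gives

$$\langle g(y),y'\rangle\le F(y')\quad\text{for all }y'\in\mathbb R^n_+\setminus\{0\},\text{ with equality at }y'=y. \tag{6}$$

Since $|g_i|\le2$, it follows that $F$ is convex and Lipschitz, with subgradient $g(y)$ at $y$. Moreover,

$$|g_i(y)-g_{a(i)}(y)|\le\|h_i-h_{a(i)}\|=b_i. \tag{7}$$

Write $\bar g=\mathbb Eg(Y)$. We have $\|q_t-Q(w)\|\le|S-1|+\|\sum_a\sigma_aU_ah_a\|$. The $U_a$ are independent, centered and bounded by $1$, and $\|h_a\|\le1$. Each of the two terms therefore has second moment at most $\sum_a\sigma_a^2=1/n$. Since $\langle g(Y),w\rangle=f(q_t)+\langle\xi(q_t),Q(w)-q_t\rangle$, we obtain

$$\langle\bar g,w\rangle\ge\mathbb Ef(q_t)-2n^{-1/2}. \tag{8}$$

**Step 3: bias.** Note that $S\ell_t=F(Y)$, $|F(Y)|\le2$, and $\mathbb E\psi(U_a)^2=\pi^2$. The density $\varphi$ vanishes at $\pm1$, so integration by parts in $U_a$ gives

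$$\mathbb E[F(Y)\psi(U_a)]=\sigma_a\bar g_a.$$

Using $|\psi-\psi_M|\le\psi^2/(4M)$ and $\sigma_a\ge1/n$, we find

$$\big|\mathbb Ez_i-(\bar g_{a(i)}-b_i)\big|\le\frac{\pi^2n}{2M}\le5n^{-1/2}. \tag{9}$$

Since $\sum_ip_i\bar g_{a(i)}=\langle\bar g,w\rangle$, inequalities (5), (8) and (9) give $\langle\mathbb Ez,p\rangle\ge\mathbb Ef(q_t)-8n^{-1/2}$. For any $u\in\Delta_n$, inequalities (9), (7) and (6) give

$$\langle\mathbb Ez,u\rangle\le\langle\bar g,u\rangle+5n^{-1/2}\le f(Q(u))+5n^{-1/2}.$$

Consequently,

$$\mathbb Ef(q_t)-f(Q(u))\le\langle\mathbb Ez,p-u\rangle+13n^{-1/2}. \tag{10}$$

**Step 4: size of the estimate.** Since $p_i\le w_{a(i)}$, we have $\sqrt{p_i}\,|z_i|\le2\sqrt n\,|\psi_M(U_{a(i)})|+1\le3n^2$. Therefore

$$\eta\sqrt{p_i}\,|z_i|\le\frac12,\qquad\mathbb E\sum_ip_i^{3/2}z_i^2\le(2\pi+1)^2n\sum_i\sqrt{p_i}\le54n^{3/2}. \tag{11}$$

**Step 5: summation.** The function $B$ is the Bregman divergence of $-2\sum_i\sqrt{v_i}$. The partial derivatives of this regularizer diverge at zero, so every $p_t$ has positive entries. The optimality condition for $p_{t+1}$ gives

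$$\eta\langle z_t,p_t-u\rangle\le B(u,p_t)-B(u,p_{t+1})+\big[\eta\langle z_t,p_t-p_{t+1}\rangle-B(p_{t+1},p_t)\big].$$

Put $s=\eta\sqrt{p_{t,i}}\,z_{t,i}\in[-\frac12,\frac12]$ and $x=\sqrt{p_{t+1,i}/p_{t,i}}$. Coordinate $i$ contributes to the bracket

$$\sqrt{p_{t,i}}\,\big[s(1-x^2)-(x-1)^2\big]\le\sqrt{p_{t,i}}\,\frac{s^2}{1+s}\le2\eta^2p_{t,i}^{3/2}z_{t,i}^2.$$

Also, $B(u,p_1)\le2\sqrt n$. Summing over $t$ and using (11),

$$\mathbb E\sum_t\langle z_t,p_t-u\rangle\le\frac{2\sqrt n}\eta+108\,\eta Tn^{3/2}=12n^{5/2}+18Tn^{-1/2}.$$

Choose $u$ from (3) for $q=q_\nu$. By (10), the expected regret is at most $12n^{5/2}+32Tn^{-1/2}$. Since $T^{1/3}/2\le n\le T^{1/3}$, this is at most $(12+32\sqrt2)T^{5/6}\le58T^{5/6}$. ∎

### A.3 Proof of Theorem 3

**The losses.** Let $n=\lceil8T^{r/(2r+2)}\rceil$ and $\varepsilon=n^{-1/r}/4$. Divide $(0,1)$ into equal intervals $I_1,\dots,I_n$. For each pair $\theta=\{i,j\}$ of distinct indices, define

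$$s_\theta(q)=2\min\{\omega_{I_i}(q),\omega_{I_j}(q)\}.$$

By (4), $s_\theta$ takes values in $[0,1]$. It is concave, and by Hölder's inequality it is $4n^{1/r}$-Lipschitz for $\|\cdot\|_r$. It equals $1$ at the function $q^\theta$ that jumps by $1/2$ at the midpoints of $I_i$ and $I_j$. By (4) again, $\sum_\theta s_\theta^2\le4\sum_{i<j}\omega_{I_i}\omega_{I_j}\le2$. Averaging over the $\binom n2$ pairs gives

$$\operatorname{avg}_\theta s_\theta(q)^2\le8/n^2\qquad\text{for every }q\in\mathcal Q. \tag{12}$$

Let $\zeta_1,\dots,\zeta_T$ be independent and uniform on $[-1,1]$. In environment $\theta$, the losses are

$$f_t(q)=\zeta_t-(1-|\zeta_t|)\,\varepsilon s_\theta(q).$$

Every realization is convex, $1$-Lipschitz for $\|\cdot\|_r$, and bounded by $1$ in absolute value. In the null environment, $f_t\equiv\zeta_t$. Let $P_\theta$ and $P_0$ be the corresponding laws of the player's decisions and observations.

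**The information in one value.** For $|v|<1$, the variable $\zeta_t+(1-|\zeta_t|)v$ has density $1/(2(1+v))$ on $[-1,v]$ and $1/(2(1-v))$ on $[v,1]$. The relative entropy of the uniform law with respect to this law is

$$\frac{1+v}2\log(1+v)+\frac{1-v}2\log(1-v)\le v^2.$$

The chain rule and (12) yield

$$\operatorname{avg}_\theta\mathrm{KL}(P_0\|P_\theta)\le\frac{8T\varepsilon^2}{n^2}=\frac T{2n^{2+2/r}}\le\frac1{128}.$$

**Conclusion.** Let $Z_\theta=\frac1T\sum_ts_\theta(q_t)\in[0,1]$. By Pinsker's inequality, Jensen's inequality and (12),

$$\operatorname{avg}_\theta\mathbb E_\theta Z_\theta\le\operatorname{avg}_\theta\mathbb E_0Z_\theta+\frac1{16}\le\frac{\sqrt8}n+\frac1{16}\le\frac12.$$

The variable $\zeta_t$ is independent of $q_t$, and $\mathbb E(1-|\zeta_t|)=1/2$. The expected regret against $q^\theta$ in environment $\theta$ is therefore $\frac12\varepsilon T(1-\mathbb E_\theta Z_\theta)$. For some $\theta$ this is at least $\varepsilon T/4$, and the same then holds for some fixed realization of $(\zeta_t)$. The bound $n\le9T^{r/(2r+2)}$ finishes the proof. ∎

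## Appendix B. Proofs of the Results in Subsection 3.3

### B.1 Proof of Theorem 4

We keep the pooling step and change the perturbation, using the binary-tree device for partial sums of Dwork et al. (2010). Set

$$n=\lceil T^{r/(2r+2)}\rceil,\qquad\Lambda=1+\lfloor\log_2n\rfloor,\qquad\sigma=\frac1{2n\Lambda},\qquad M=\sqrt T.$$

Define $F$ and $g$ as in Appendix A.2, extending $f$ with the norm $\|\cdot\|_r$. With $b_i=(|i-a(i)|/n)^{1/r}$, inequality (6) is unchanged, and (7) holds with $\|\cdot\|_r$. Step 1 there gives $\sum_ip_ib_i\le n^{-1/r}$.

Let $a_1<\dots<a_m$ be the anchors, and put $e_{a_{m+1}}=0$. For each dyadic integer interval $I=\{l,\dots,l'\}\subset[m]$, let $v_I=\sigma(e_{a_l}-e_{a_{l'+1}})$. Draw independent $U_I\sim\varphi$, set $Y=w+\sum_IU_Iv_I$ and $S=\sum_iY_i$, and play $q_t=Q(Y)/S$.

Each anchor coordinate occurs in at most $2\Lambda$ of the vectors $v_I$. Hence $|Y_a-w_a|<1/n\le w_a$, and the decision is feasible. For intervals of equal length, the functions $Q(v_I)/\sigma$ are indicators of disjoint sets, so $\|Q(Y)-Q(w)\|_\infty\le1/(2n)$. Evaluating on the last cell gives $|S-1|\le1/(2n)$. Thus $\|q_t-Q(w)\|_r\le1/n$, and (8) holds with error $1/n$.

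Every suffix $\{j,\dots,m\}$ is the disjoint union of a family $\mathcal D(a_j)$ of at most $2\Lambda$ dyadic intervals. Telescoping gives $\sum_{I\in\mathcal D(a_j)}v_I=\sigma e_{a_j}$. Define

$$z_i=\frac{F(Y)}\sigma\sum_{I\in\mathcal D(a(i))}\psi_M(U_I)-b_i.$$

Integration by parts gives $\mathbb E[F(Y)\psi(U_I)]=\langle\bar g,v_I\rangle$. Using $|F(Y)|\le2$ and the clipping bound as before, we obtain

$$\big|\mathbb Ez_i-(\bar g_{a(i)}-b_i)\big|\le\frac{Cn\Lambda^2}{\sqrt T},\qquad|z_i|\le9n\Lambda^2\sqrt T,\qquad\mathbb Ez_i^2\le Cn^2\Lambda^4.$$

Thus (10) holds with error $C(n^{-1/r}+n\Lambda^2/\sqrt T)$.

Update $p_t$ by exponential weights, starting from the uniform vector, with $\eta=1/(9n\Lambda^2\sqrt T)$. Since $|\eta z_{t,i}|\le1$, the standard bound gives

$$\mathbb E\sum_t\langle z_t,p_t-u\rangle\le\frac{\log n}\eta+\eta\,\mathbb E\sum_{t,i}p_{t,i}z_{t,i}^2\le Cn\Lambda^3\sqrt T.$$

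Together with (3), this bounds the regret by $C(n\Lambda^3\sqrt T+Tn^{-1/r})$. Substituting $n$ proves the claim. ∎

### B.2 Proof of Theorem 5

The upper bound follows as in Appendix A.1, because neither Lemma 2 nor Lattimore's theorem uses a Lipschitz condition. In the lower bound, constants may depend on $d$, and $|A|$ denotes volume.

**A packing of convex bodies.** We use the classical cap construction (Dudley, 1974). For small $\tau>0$, the unit ball contains an even number $m\ge c\tau^{1-d}$ of disjoint, relatively open caps of height $\tau^2$. Each has the same volume, which is at least $c\tau^{d+1}$. Removing $m/2$ of them leaves a convex body whose volume $V$ does not depend on the choice. The constant-weight Gilbert–Varshamov bound provides a family $\mathcal A$ of such bodies with

$$\log\#\mathcal A\ge c\tau^{1-d},\qquad|A\setminus A'|\ge c\tau^2\quad\text{for distinct }A,A'\in\mathcal A.$$

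**The functionals.** Let $\rho$ be the density of the absolutely continuous part of $\mu$, and define

$$\mathcal G_A(\mu)=\min\{s\ge1:\operatorname{supp}\mu\subset sA\},\qquad\mathcal F_A(\mu)=\mathcal G_A(\mu)-V^{-1/d}\int\rho^{1-1/d}.$$

The functional $\mathcal G_A$ is lower semi-continuous and displacement convex because $A$ is closed and convex. The functional $-\int\rho^{1-1/d}$ is displacement convex (McCann, 1997) and lower semi-continuous on $\mathcal P(\Omega)$ (Villani, 2009, Theorem 29.20).

We have $1\le\mathcal G_A\le(1-\tau^2)^{-1}$, and Hölder's inequality gives $\int\rho^{1-1/d}\le|\operatorname{supp}\mu|^{1/d}$. Hence $0\le\mathcal F_A\le2$ and $|\mathcal F_A-\mathcal F_{A'}|\le2\tau^2$. Moreover, $\mathcal F_A$ vanishes at the uniform law on $A$.

Suppose $A\neq A'$ and $\mathcal G_A(\mu)\ge\mathcal G_{A'}(\mu)$. Then $\operatorname{supp}\mu\subset\mathcal G_A(\mu)(A\cap A')$, so $\mathcal F_A(\mu)\ge1-(|A\cap A'|/V)^{1/d}$. By symmetry,

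$$\mathcal F_A(\mu)+\mathcal F_{A'}(\mu)\ge c_1\tau^2\qquad\text{for every }\mu. \tag{13}$$

**Testing.** In environment $A$, let $\mathcal E_t=\zeta_t+(1-\zeta_t^2)\mathcal F_A/8$, with $\zeta_t$ independent and uniform on $[-1,1]$. These losses belong to the required class.

For $v\in[0,1/4]$, the map $\zeta\mapsto\zeta+(1-\zeta^2)v$ is a diffeomorphism of $[-1,1]$ with derivative in $[1/2,3/2]$. The image of the uniform law has a density that is at least $1/3$ and uniformly Lipschitz in $v$. The relative entropy between the laws for $v$ and $v'$ is at most their $\chi^2$ divergence, and hence at most $C(v-v')^2$. By the chain rule, the relative entropy between the histories in any two environments is at most $CT\tau^4$.

Take $\tau=c_2T^{-1/(d+3)}$, with $c_2$ small enough that $CT\tau^4+\log2\le\frac12\log\#\mathcal A$. Draw $A$ uniformly from $\mathcal A$. By Fano's inequality, the estimator $\operatorname*{argmin}_{A'}\sum_t\mathcal F_{A'}(\mu_t)$ is wrong with probability at least $1/2$. Whenever it is wrong, (13) gives $\sum_t\mathcal F_A(\mu_t)\ge c_1\tau^2T/2$. The expected regret against the uniform law on $A$ is therefore

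$$\frac1{12}\,\mathbb E\sum_t\mathcal F_A(\mu_t)\ge\frac{c_1\tau^2T}{48}=c_d\,T^{(d+1)/(d+3)}.$$

Some fixed choice of $A$ and $(\zeta_t)$ attains at least this value. ∎
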